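\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\F}{\mathsf{F}}
\newcommand{\GC}{\mathsf{C}}
\newcommand{\GH}{\mathsf{H}}

\begin{document}

\title{A Short Proof of the Inexistence Theorem for\\ 2-Players, 2-Values Games with Unimodal Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a {\it 2-players, 2-values} game, every cost equals $a$ or $b$, where $a<b$. Under a {\it unimodal valuation}, a player who pays $a$ with probability $x$ seeks to minimize $\F(x)$, where $\F:[0,1]\to\mathbb{R}$ is concave, has a unique maximum point $x_0$, and satisfies $\F(0)=b$ and $\F(1)=a$. We give a short, self-contained proof of the main theorem of Georgiou, Mavronicolas and Monien (2020):
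\begin{itemize}
\item If $x_0>0$ and $\F(\frac12)\ne b$, then some game in their sparse class of {\it normal} games has no $\F$-equilibrium.
\end{itemize}
We keep their counterexample games, and replace their auxiliary uniqueness theorem and nested case analysis by one cyclic chain of inequalities between support sizes. A separate short argument treats the case they left open:
\begin{itemize}
\item If $\F(\frac12)=b$, then an explicit 2-players, 2-values game, which is not normal, has no $\F$-equilibrium.
\end{itemize}
\end{abstract}

\section{Introduction}

\subsection{Motivation and Framework}

Players who minimize expected cost in a finite game always have a mixed equilibrium~\cite{N51}. Crawford~\cite{C90} showed that this can fail for other valuations. Concave valuations, such as expectation plus a positive multiple of variance, are of particular interest because they model aversion to risk~\cite{MM15,MM16}.

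Georgiou, Mavronicolas and Monien~\cite{GMM20} showed that equilibria can be lost even when there are two players and only two cost values $a<b$. Their theorem involves two notions:
\begin{itemize}
\item In a {\it normal game}, each strategy of either player has exactly one reply that gives the opponent cost $a$, and the two players never pay $a$ together.
\item A {\it unimodal valuation} applies a concave function $\F$, with a unique maximum point $x_0(\F)$, to the probability of paying $a$.
\end{itemize}
Their proof is a long case analysis. The purpose of this work is to show that a single counting argument suffices.

\subsection{Contribution in More Detail}

We reprove the main result of~\cite{GMM20}, which is Theorem~4.4 there, with the same hypotheses and conclusion:
\begin{itemize}
\item For every unimodal $\F$ with $x_0(\F)>0$ and $\F(\frac12)\neq b$, some normal game has no $\F$-equilibrium (Theorem~\ref{thm:main}).
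\end{itemize}

The proof in~\cite{GMM20} first determines when a cyclic game $\mathsf{D}_m$ has a unique equilibrium. It then adds a row and a column to obtain a game $\GC_m$, and excludes the possible supports in $\GC_m$ one type at a time. The cases are nested four levels deep. They depend on which of the new strategies are played and on which blocks of the bimatrix consist of $b$'s, and several split again on the parity of $m$.

Our proof rests on one observation (Lemma~\ref{lem:count}). Suppose that $\F(\frac1s)<b$ for an integer $s\ge 1$, and that a normal game has at most $2s+1$ strategies per player. Then {\it a best response never has a larger support than the strategy it responds to}. In an equilibrium this applies to both players, so all the inequalities behind it are tight. In $\GC_m$, tightness leaves one possible pair of supports, and one deviation excludes it. The game $\mathsf{D}_m$, the classification of blocks and the parity distinctions are not needed, and no external result is used.

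Along the way, Theorems~4.1 and~4.3 of~\cite{GMM20} give exact conditions for uniqueness in $\mathsf{D}_m$ and for inexistence in $\GC_m$. We bypass these characterizations and do not reprove them. For completeness, we do include the complementary statement of~\cite{GMM20} on the case $x_0(\F)=0$, with its original short argument (Theorem~\ref{thm:zero}).

When $\F(\frac12)=b$, every normal game has an $\F$-equilibrium~\cite[Corollary~5.8]{GMM20}, and \cite{GMM20} leaves open what happens for general 2-values games. Independently of the main proof, we add:
\begin{itemize}
\item For every unimodal $\F$ with $\F(\frac12)=b$, an explicit non-normal $11\times5$ game has no $\F$-equilibrium (Theorem~\ref{thm:half}). Hence, a unimodal $\F$ guarantees an equilibrium in all 2-players, 2-values games exactly when $x_0(\F)=0$ (Corollary~\ref{cor:all}).
\end{itemize}

\subsection{Other Related Work}

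The closest work is~\cite{GMM20}, and several of our ingredients come from it. The games $\GC_m$ and the final deviation to a row of $b$'s are theirs. So are the pigeonhole deviation from cost $b$ (their Lemma~3.6) and the use of disjointness to bound supports (their Lemma~4.2), and they compare support sizes within several of their cases. What we add is that these ingredients give the same inequality for both players in every sufficiently small normal game, so that the cases never have to be separated. A journal version~\cite{GMM22} treats semistrictly quasiconcave cost functions. Our numbering and comparisons refer to the arXiv version, which is the one we consulted.

Lemma~\ref{lem:indiff} is the {\it Weak-Equilibrium-for-Expectation} property of Mavronicolas and Monien~\cite{MM15,MM16}. It was established for unimodal valuations in~\cite[Lemma~3.3]{GMM20}, and we prove it directly.

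Codenotti {\it et al.}~\cite{CLR06} and Addario-Berry {\it et al.}~\cite{AOV07} view a win-lose game as a directed graph and find Nash equilibria on its cycles. Our use of reply maps takes the same view. We label $\GC_m$ so that player~2 wants to copy player~1, which makes it an {\it imitation game} in the sense of McLennan and Tourky~\cite{MT10}.

\subsection{Paper Organization}

Section~\ref{sec:framework} fixes the notation for games. Section~\ref{sec:unimodal} proves two elementary lemmas on unimodal valuations and treats $x_0(\F)=0$. The main theorem is proved in Section~\ref{sec:inexistence}, and the case $\F(\frac12)=b$ is taken up in Section~\ref{sec:half}. Section~\ref{sec:conclusion} ends with an open question.

\section{Framework}
\label{sec:framework}

\subsection{Definitions and Preliminaries}

Fix reals $a<b$. A {\it 2-players, 2-values game} is a finite bimatrix with entries in $\{a,b\}^2$. Player~1 picks a row, player~2 picks a column, and player $k$ pays the $k$-th component of the chosen entry. We write $\bar k$ for the opponent of player $k$.

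A {\it mixed profile} $\langle p_1,p_2\rangle$ consists of probability distributions on the rows and on the columns, sampled independently. Given such a profile, we use the following notation for each player $k$:
\begin{itemize}
\item $\sigma_k=\{i : p_k(i)>0\}$ is her {\it support}.
\item $w_k(i)$ is the probability that she pays $a$ if she plays the pure strategy $i$ against $p_{\bar k}$.
\item $x_k=\sum_{i\in\sigma_k}p_k(i)\,w_k(i)$ is the probability that she pays $a$ in the profile.
\end{itemize}

\subsection{Normal Games}

\begin{definition}[Normal Game~\cite{GMM20}]
An $n\times n$ game with values $a,b$ is {\bf normal} if no entry is $(a,a)$, every column contains exactly one $a$ for player~1, and every row contains exactly one $a$ for player~2.
\end{definition}

A normal game is thus described by two {\it reply maps} $f_1$ and $f_2$, where $f_k(j)$ is the unique strategy with which player $k$ pays $a$ against the strategy $j$. For any mixed profile,
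\[
w_k(i)=\sum_{j\,:\,f_k(j)=i}p_{\bar k}(j).
\]
Therefore, in a normal game,
\begin{equation}
\label{eq:push}
w_k \text{ is a probability distribution with support } f_k(\sigma_{\bar k}).
\end{equation}

\section{Unimodal Valuations}
\label{sec:unimodal}

\subsection{Definitions}

\begin{definition}[Unimodal Valuation~\cite{GMM20}]
A {\bf unimodal valuation} is a concave function $\F:[0,1]\to\mathbb{R}$ with $\F(0)=b$ and $\F(1)=a$ that attains its maximum at a unique point $x_0=x_0(\F)$.
\end{definition}

Since $a<b$, we always have $x_0<1$. The {\it cost} of player $k$ in a mixed profile is $\F(x_k)$. The profile is an {\it $\F$-equilibrium} if neither player can lower her cost by changing only her own mixed strategy. In particular, an $\F$-equilibrium satisfies $\F(x_k)\le \F(w_k(i))$ for every strategy $i$ of player $k$.

\subsection{Properties}

The first lemma records the shape of $\F$.

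\begin{lemma}
\label{lem:shape}
A unimodal valuation $\F$ is strictly increasing on $[0,x_0]$ and strictly decreasing on $[x_0,1]$. Consequently:
\begin{enumerate}[$(i)$]
\item If $0\le x<y<z\le1$, then $\F(y)>\min\{\F(x),\F(z)\}$.
\item If $0<y<z\le 1$, then $\F(z)\ge b$ implies $\F(y)>b$. Equivalently, $\F(y)\le b$ implies $\F(z)<b$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $x\ne x_0$ and $0<\lambda\le1$, we have
\[
\F(\lambda x_0+(1-\lambda)x)\ \ge\ \lambda \F(x_0)+(1-\lambda)\F(x)\ >\ \F(x).
\]
This gives both monotonicity claims, and hence $(i)$. For $(ii)$, take $x=0$ in $(i)$.
\end{proof}

The second lemma is the usual indifference principle. It does not require normality.

\begin{lemma}
\label{lem:indiff}
Let $\F$ be unimodal. In an $\F$-equilibrium, $w_k(i)=x_k$ for each player $k$ and each $i\in\sigma_k$.
\end{lemma}

\begin{proof}
The number $x_k$ is an average, with positive weights, of the values $w_k(i)$ with $i\in\sigma_k$. If these are not all equal, then $w_k(i)<x_k<w_k(i')$ for some $i,i'\in\sigma_k$. By Lemma~\ref{lem:shape}$(i)$, switching to one of $i$ and $i'$ then lowers the cost of player $k$.
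\end{proof}

\subsection{The Case $x_0(\F)=0$}

This case is handled as in~\cite[Theorem~3.8]{GMM20}, and plays no role in the inexistence proof.

\begin{theorem}
\label{thm:zero}
Let $\F$ be unimodal with $x_0(\F)=0$. Then every 2-players, 2-values game has an $\F$-equilibrium, and finding one is $\mathcal{PPAD}$-hard.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:shape}, $\F$ is strictly decreasing, so minimizing $\F(x_k)$ means maximizing $x_k$. Hence, the $\F$-equilibria are exactly the Nash equilibria of the game in which cost $a$ becomes payoff $1$ and cost $b$ becomes payoff $0$. Every finite game has a Nash equilibrium~\cite{N51}, and finding one in a bimatrix game with payoffs in $\{0,1\}$ is $\mathcal{PPAD}$-hard~\cite{AKV05,CDT09}.
\end{proof}

\section{Inexistence of Equilibria}
\label{sec:inexistence}

We start with the counting argument.

\begin{lemma}
\label{lem:count}
Let $\F$ be unimodal, and let $s\ge1$ be an integer with $\F(\frac1s)<b$. In a normal $n\times n$ game with $n\le 2s+1$, every $\F$-equilibrium satisfies
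\[
\sigma_k=f_k(\sigma_{\bar k})\quad\text{and}\quad x_k=\frac{1}{|\sigma_k|}\qquad\text{for } k=1,2.
\]
\end{lemma}

\begin{proof}
Put $T_k=f_k(\sigma_{\bar k})$, so that $|T_k|\le|\sigma_{\bar k}|$. By~\eqref{eq:push}, $w_k$ is a probability distribution with support $T_k$. By Lemma~\ref{lem:indiff}, it equals $x_k$ throughout $\sigma_k$.
\begin{itemize}
\item If $x_k>0$, then $\sigma_k\subseteq T_k$.
\item If $x_k=0$, then $\sigma_k$ is disjoint from $T_k$, and player $k$ has cost $b$. Every $w_k(i)$ is then less than $\frac1s$, since otherwise strategy $i$ would cost her less than $b$, by Lemma~\ref{lem:shape}$(ii)$. So $|T_k|\ge s+1$, and $|\sigma_k|\le n-|T_k|\le s<|T_k|$.
\end{itemize}
Either way $|\sigma_k|\le|T_k|$, and so
\[
|\sigma_1|\ \le\ |T_1|\ \le\ |\sigma_2|\ \le\ |T_2|\ \le\ |\sigma_1|.
\]
Equality holds throughout. This excludes the second alternative for both players, and gives $\sigma_k=T_k$. The distribution $w_k$ now equals $x_k$ on its entire support $\sigma_k$, whence $x_k=1/|\sigma_k|$.
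\end{proof}

For $m\ge2$, let $\GC_m$ be the game with strategies $0,1,\dots,m$ for each player, in which $f_2$ is the identity and $f_1$ is the map
\[
0\mapsto1\mapsto2\mapsto\cdots\mapsto m\mapsto1 .
\]
As $f_1$ has no fixed point, no entry is $(a,a)$, so $\GC_m$ is normal. For instance,
\[
\GC_4=
\begin{pmatrix}
(b,a)&(b,b)&(b,b)&(b,b)&(b,b)\\
(a,b)&(b,a)&(b,b)&(b,b)&(a,b)\\
(b,b)&(a,b)&(b,a)&(b,b)&(b,b)\\
(b,b)&(b,b)&(a,b)&(b,a)&(b,b)\\
(b,b)&(b,b)&(b,b)&(a,b)&(b,a)
\end{pmatrix}.
\]
This is the game $\GC_m$ of~\cite{GMM20}, with the last row moved to the top and the first and last columns exchanged.

\begin{theorem}
\label{thm:Cm}
Let $\F$ be unimodal, and let $m,s$ be integers with $2\le m\le2s$ and $\F(\frac1s)<b<\F(\frac1m)$. Then $\GC_m$ has no $\F$-equilibrium.
\end{theorem}

\begin{proof}
In an $\F$-equilibrium, Lemma~\ref{lem:count} gives $\sigma_2=\sigma_1=f_1(\sigma_1)$. The image of $f_1$ is $\{1,\dots,m\}$, and $f_1$ acts on this set as a single cycle. Hence, $\sigma_1=\{1,\dots,m\}$, and by the same lemma player~1 has cost $\F(\frac1m)>b$. But row $0$ would cost her only $\F(0)=b$.
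\end{proof}

It remains to choose $s$ and $m$. We state the result in the two-part form of~\cite[Theorem~4.4]{GMM20}.

\begin{theorem}[Georgiou, Mavronicolas and Monien]
\label{thm:main}
Let $\F$ be a unimodal valuation.
\begin{enumerate}[$(i)$]
\item If $x_0(\F)=0$, then every 2-players, 2-values game has an $\F$-equilibrium, and finding one is $\mathcal{PPAD}$-hard.
\item If $x_0(\F)>0$ and $\F(\frac12)\ne b$, then some normal 2-players, 2-values game has no $\F$-equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
Part $(i)$ is Theorem~\ref{thm:zero}. For $(ii)$, note that $\F(1)<b$, while $\F>b$ on $(0,x_0]$ by Lemma~\ref{lem:shape}. So there is a largest integer $s\ge1$ with $\F(\frac1s)<b$, and then $\F(\frac1{s+1})\ge b$. It follows that $\F(\frac1{2s})>b$: for $s=1$ because $\F(\frac12)\ne b$, and for $s\ge2$ by Lemma~\ref{lem:shape}$(ii)$, because $\frac1{2s}<\frac1{s+1}$. By Theorem~\ref{thm:Cm}, the normal game $\GC_{2s}$ has no $\F$-equilibrium.
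\end{proof}

\noindent{\bf Remark:} {\it Nothing is lost in the size of the counterexample. The proof in~\cite{GMM20} uses $\GC_m$ for the least $m$ with $\F(\frac1m)>b$. This $m$ satisfies $2\le m\le 2s$, so Theorem~\ref{thm:Cm} applies to that game as well.}

\section{The Case $\F(\frac12)=b$}
\label{sec:half}

The proof of the main theorem is complete. As a supplement, we show that its hypothesis $\F(\frac12)\ne b$ can be dropped if the game need not be normal.

The game $\GH$ has the five columns $1,\dots,5$. It has one row for each of the ten two-element sets $e\subset\{1,\dots,5\}$, and one further row $*$. Its entries are
\[
\GH(e,j)=\begin{cases}(a,b)&\text{if } j\in e,\\ (b,a)&\text{if } j\notin e,\end{cases}
\qquad\qquad
\GH(*,j)=\begin{cases}(b,a)&\text{if } j=1,\\ (b,b)&\text{if } j\ne1.\end{cases}
\]

\begin{theorem}
\label{thm:half}
Let $\F$ be unimodal with $\F(\frac12)=b$. Then $\GH$ has no $\F$-equilibrium.
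\end{theorem}

\begin{proof}
By Lemma~\ref{lem:shape}$(ii)$, $\F>b$ on $(0,\frac12)$ and $\F<b$ on $(\frac12,1]$. Suppose that $\langle p_1,p_2\rangle$ is an $\F$-equilibrium. Row $*$ costs player~1 exactly $b$, so $\F(x_1)\le b$. This leaves two cases.
\begin{enumerate}[(1)]
\item \underline{$x_1\ge\frac12$:} Since $w_1(*)=0$, Lemma~\ref{lem:indiff} gives $*\notin\sigma_1$. Every other row has three $a$'s for player~2, so $\sum_j w_2(j)=3$. Some column $j$ therefore has $w_2(j)\ge\frac35$, and would cost player~2 less than $b$. But $x_2=1-x_1\le\frac12$, so her present cost is at least $b$, a contradiction.

\item \underline{$x_1=0$:} Player~1 has cost $b$. If $|\sigma_2|\le3$, then the two most probable columns form a row $e$ with $w_1(e)\ge\frac23$, which would cost her less than $b$. So $|\sigma_2|\ge4$, and every two-element set $e$ has $w_1(e)>0$. Lemma~\ref{lem:indiff} now forces $\sigma_1=\{*\}$. Then $w_2(j)=0$ for all $j\neq1$, and $\sigma_2$ contains such a column, so $x_2=0$ by the same lemma. Thus player~2 has cost $b$, while column $1$ would cost her $a$, a contradiction.\qedhere
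\end{enumerate}
\end{proof}

\noindent{\bf Remark:} {\it To obtain a square game, add six copies of one column. An $\F$-equilibrium of the enlarged game would give one of $\GH$, by merging the probabilities of the copies.}

\medskip
Theorems~\ref{thm:main} and~\ref{thm:half} together cover every unimodal valuation.

\begin{corollary}
\label{cor:all}
Let $\F$ be unimodal. Every 2-players, 2-values game has an $\F$-equilibrium if and only if $x_0(\F)=0$.
\end{corollary}

\section{Conclusion}
\label{sec:conclusion}

The inexistence theorem of~\cite{GMM20} follows from comparing the sizes of the two supports. All that the argument asks of a unimodal $\F$ is an integer $s\ge1$ with $\F(\frac1s)<b<\F(\frac1{2s})$. This also explains the special role of $\frac12$: it is the only point of $(0,1)$ that lies in none of the open intervals $(\frac1{2s},\frac1s)$.

The game $\GH$ has four $a$'s per column for player~1, and up to three per row for player~2. It therefore does not answer the sparser question raised in~\cite{GMM20}, namely whether $\F(\frac12)=b$ guarantees an $\F$-equilibrium when both of these numbers are at most two.

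\begin{thebibliography}{99}

\bibitem{AKV05}
T.~Abbott, D.~Kane and P.~Valiant,
``On the Complexity of Two-Player Win-Lose Games,''
{\it Proceedings of the 46th Annual IEEE Symposium on Foundations of Computer Science,} pp.~113--122, 2005.

\bibitem{AOV07}
L.~Addario-Berry, N.~Olver and A.~Vetta,
``A Polynomial Time Algorithm for Finding Nash Equilibria in Planar Win-Lose Games,''
{\it Journal of Graph Algorithms and Applications,} Vol.~11, No.~1, pp.~309--319, 2007.

\bibitem{CDT09}
X.~Chen, X.~Deng and S.-H.~Teng,
``Settling the Complexity of Computing Two-Player Nash Equilibria,''
{\it Journal of the ACM,} Vol.~56, No.~3, Article~14, 2009.

\bibitem{CLR06}
B.~Codenotti, M.~Leoncini and G.~Resta,
``Efficient Computation of Nash Equilibria for Very Sparse Win-Lose Bimatrix Games,''
{\it Proceedings of the 14th Annual European Symposium on Algorithms,} pp.~232--243, 2006.

\bibitem{C90}
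V.~P.~Crawford,
``Equilibrium Without Independence,''
{\it Journal of Economic Theory,} Vol.~50, No.~1, pp.~127--154, 1990.

\bibitem{GMM20}
C.~Georgiou, M.~Mavronicolas and B.~Monien,
``(In)Existence of Equilibria for 2-Players, 2-Values Games with Concave Valuations,''
arXiv:2009.04425, September 2020.

\bibitem{GMM22}
C.~Georgiou, M.~Mavronicolas and B.~Monien,
``(In)Existence of Equilibria for 2-Player, 2-Value Games with Semistrictly Quasiconcave Cost Functions,''
{\it Theory of Computing Systems,} Vol.~66, 2022.

\bibitem{MM15}
M.~Mavronicolas and B.~Monien,
``Minimizing Expectation Plus Variance,''
{\it Theory of Computing Systems,} Vol.~57, No.~3, pp.~617--654, 2015.

\bibitem{MM16}
M.~Mavronicolas and B.~Monien,
``The Complexity of Equilibria for Risk-Modeling Valuations,''
{\it Theoretical Computer Science,} Vol.~634, pp.~67--96, 2016.

\bibitem{MT10}
A.~McLennan and R.~Tourky,
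``Imitation Games and Computation,''
{\it Games and Economic Behavior,} Vol.~70, No.~1, pp.~4--11, 2010.

\bibitem{N51}
J.~F.~Nash,
``Non-Cooperative Games,''
{\it Annals of Mathematics,} Vol.~54, No.~2, pp.~286--295, 1951.

\end{thebibliography}

\end{document}
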